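# Existence and nonexistence of closed-form solutions to two-regime optimal switching for geometric Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal switching between two geometric Brownian regimes with constant costs, when the optimal strategy has a hysteresis band. We ask whether the solution is a closed-form function of the two costs, allowing algebraic functions, solutions of linear differential equations and the Lambert function. Let p and −q be the two characteristic exponents that govern the band. If p/q is irrational, neither the ratio of the thresholds nor the value of the option to switch has a closed form, for any Hölder profit functions of sublinear growth. For profits proportional to $x^\gamma$, a closed form exists exactly when p/γ and q/γ are rational, and a solution by quadratures exists for exactly five pairs (p/γ, q/γ). For these profits and all exponents, we also express the thresholds by explicit series that converge on the whole range of costs considered.

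**Key words:** Optimal switching, hysteresis, smooth-fit principle, differential Galois theory, Lagrange inversion.

**MSC Classification (2020):** 60G40, 93E20, 12H05, 12F10.

## 1 Introduction

A firm that pays to open and to close an activity enters at a high price and exits at a lower one. Since Dixit [5], this hysteresis band has been a basic object in the theory of real options, see [7].

For geometric Brownian motion, the problem was solved in [4] and [9] by verification. Ly Vath and Pham [16] used viscosity solutions and allowed the diffusion to depend on the regime. General one-dimensional diffusions are treated in [3], and regime-dependent mean reversion in [23].

The explicit solutions of [16] are of two kinds. With a power profit and switching in one direction only, the threshold is an elementary function of the cost. With switching in both directions, everything is expressed through the ratio y of the two thresholds, and y is left as the root of an equation. For general profits, a system of smooth-fit equations remains. An equation for the ratio also appears in the related investment problem of [1]. Such equations are solved numerically [7] or approximately for small costs [6]. They are commonly said to have no closed-form solution, but we know of no proof, and of no list of exceptions.

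In this paper we ask when the remaining equation can be solved, and whether a well-chosen profit function could make it solvable. We fix the dynamics and the profits, and regard the solution as a function of the two costs on an open set where there is hysteresis. Let p be the positive characteristic exponent of the regime used at low prices, and −q the negative exponent of the other regime.

⋆ If p/q is irrational, no admissible profit functions give a closed form for y or for the option values. If p/q is rational, some do (Theorem 4.1).

⋆ For profits proportional to $x^\gamma$, there is a closed form exactly when p/γ and q/γ are rational. Radicals, exponentials, logarithms and primitives suffice exactly when (p/γ, q/γ) is (2,1), (3,1), (2,2), (4,2) or (4,1/2) (Theorem 4.2).

⋆ For the same profits and all exponents, the thresholds are given by convergent series with explicit positive coefficients (Theorem 4.3).

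The first result rests on a partial differential equation for y in the cost variables, in which the profits do not appear. We combine it with the method of differential forms of Rosenlicht [20] and Ax [2]. The second uses monodromy, in the tradition of Ritt [18] and Khovanskii [13]. The closest work we know is [12], where 3-cycles show that tan x − x = a has no elementary solution, and [22], where Khovanskii's theory is applied to Witsenhausen's control problem. Galois groups of approximation constants are studied in [10]. These works concern specific equations or models, whereas Theorem 4.1 must deal with arbitrary profit functions.

Section 2 states the problem and defines closed forms. Section 3 derives the equations in the cost variables, and Section 4 contains the three theorems. An algebraic lemma is proved in the Appendix.

## 2 Formulation of the problem

We use the model of [16]. In regime $i\in\{1,2\}$ the state follows
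$$dX_t=b_iX_t\,dt+\sigma_iX_t\,dW_t,\qquad \sigma_i>0,$$
with generator $\mathcal L_i$, and yields the profit $f_i(X_t)$. The discount rate satisfies $r>\max(0,b_1,b_2)$. The profits are *admissible*: they are nonnegative, Hölder continuous on $\mathbb R_+$, zero at 0, and $o(x)$ at infinity.

A switch from i to j costs $g_{ij}$, where $g_{12}+g_{21}>0$. We set
$$g=g_{12},\qquad h=-g_{21},\qquad\text{so that } h<g.$$
The value $v_i(x)$ is the supremum, over switching strategies starting from (x,i), of the expected discounted profits net of costs. The switching regions are
$$\mathcal S_1=\{v_2-v_1=g\},\qquad \mathcal S_2=\{v_2-v_1=h\}.$$

We recall the following from [16, Section 3], where smooth fit is quoted from [17]. The pair $(v_1,v_2)$ is the unique viscosity solution of
$$\min\{rv_i-\mathcal L_iv_i-f_i,\ v_i-v_j+g_{ij}\}=0,\qquad j\ne i,\tag{2.1}$$
with linear growth and $v_i(0^+)=\max(-g_{ij},0)$. Each $v_i$ is $C^1$, and is a classical solution of $rv_i-\mathcal L_iv_i=f_i$ outside $\mathcal S_i$.

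Let $\hat V_i$ be the value of staying in regime i forever. It is a $C^2$ solution of the same linear equation on $(0,\infty)$. Let $m_i^-<0$ and $m_i^+>1$ be the roots of $\frac12\sigma_i^2m(m-1)+b_im=r$, and put
$$p=m_1^+,\qquad q=-m_2^-.$$

**Definition 2.1** *There is hysteresis at (g,h) if both switching regions are nonempty and*
$$x_2:=\sup\mathcal S_2\ <\ x_1:=\inf\mathcal S_1.$$
*We then set $y=x_2/x_1\in(0,1)$. We denote by $\mathcal H$ the interior of the set of such costs.*

This covers every configuration displayed in [16] in which both regions are nonempty. Under hysteresis, the behaviour of the value functions at 0 and at infinity gives
$$v_1=\hat V_1+Ax^p\ \text{ on }(0,x_1],\qquad v_2=\hat V_2+Bx^{-q}\ \text{ on }[x_2,\infty).\tag{2.2}$$
The terms $Ax^p$ and $Bx^{-q}$ are the values of the option to switch. We regard $y,x_1,x_2,A,B$ as functions of (g,h), all other data being fixed.

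Let $\mathcal M$ be the field of germs of complex meromorphic functions of (g,h) at a point of $\mathcal H$. The symbol ∂ stands for each of $\partial_g$ and $\partial_h$.

**Definition 2.2** *A tower is a chain of differential fields $\mathbb C(g,h)=\mathbb K_0\subset\dots\subset\mathbb K_J\subset\mathcal M$ in which each $\mathbb K_j$ is generated over $\mathbb K_{j-1}$ by one of the following:*

*(a) an algebraic element;*

*(b) the entries of an invertible matrix Y such that $(\partial Y)Y^{-1}$ has entries in $\mathbb K_{j-1}$;*

*(c) a holomorphic germ t with $te^t\in\mathbb K_{j-1}$.*

*A function has a closed form if it is analytic at some point and its germ there belongs to a tower. It is solvable by quadratures if the tower can be chosen so that each step adjoins an element t with $\partial t\in\mathbb K_{j-1}$, or one with $\partial t/t\in\mathbb K_{j-1}$.*

**Remark 2.1** Quadratures are special cases of (b). They give radicals, real powers, exponentials, logarithms, trigonometric functions and their inverses, and primitives. Closed forms also include all algebraic functions, Bessel and hypergeometric functions with constant parameters, the Lambert function, and compositions of all these. The constants may depend on the fixed data in any way. Passage to a limit is not an allowed operation.

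A tower at one point is also a tower at all nearby points. We may therefore move the base point slightly whenever convenient.

## 3 Dependence of the thresholds on the switching costs

Under hysteresis, define the $C^2$ function
$$w(x)=(\hat V_2-\hat V_1)(x)-Ax^p+Bx^{-q},\qquad x>0.$$
It agrees with $v_2-v_1$ on $[x_2,x_1]$. Since $v_2-v_1$ is $C^1$ with values in [h,g], we have
$$w(x_1)=g,\qquad w(x_2)=h,\qquad w'(x_1)=w'(x_2)=0,\tag{3.1}$$
$$w''(x_1)\le0\le w''(x_2).\tag{3.2}$$

We first check that (3.1) may be differentiated in the costs.

**Lemma 3.1** *The functions $x_1,x_2,A,B$ are $C^1$ on a dense open subset $\mathcal H_0$ of $\mathcal H$.*

**Proof.** Let $O\subset\mathcal H$ be open and nonempty. The value $v_i(x)$ is continuous in x, and finite and convex in (g,h), so it is jointly continuous. Hence the set $\{(g,h,x):x\in\mathcal S_i\}$ is closed in $O\times(0,\infty)$.

By Baire's theorem we may shrink O so that both regions meet a fixed compact interval for all costs in O. Then $x_1$ and $x_2$ lie in this interval, $x_1$ is lower semicontinuous, and $x_2$ is upper semicontinuous. Both are therefore continuous outside a meagre set.

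The equations $w'(x_1)=w'(x_2)=0$ determine (A,B) as a $C^1$ function of $(x_1,x_2)$. Thus (3.1) gives $(g,h)=\Gamma(x_1,x_2)$ for a $C^1$ map Γ. Its critical values form a σ-compact set, which is null by Sard's theorem and hence meagre.

Choose a point of O outside both meagre sets. Near it, $(x_1,x_2)$ coincides with a local $C^1$ inverse of Γ. □

We introduce the notation
$$z=y^{p+q}=e^\xi,\qquad \kappa=\frac p{p+q},\qquad \bar\kappa=1-\kappa,\qquad u=y^p=z^\kappa,$$
$$\lambda=\frac uz(\kappa+\bar\kappa z),\qquad \mu=\frac1u(\kappa z+\bar\kappa).$$
Since 0 < z < 1, we have
$$\lambda\mu-1=\kappa\bar\kappa\,\frac{(1-z)^2}{z},\qquad u<\frac1\mu<\lambda<\frac uz.\tag{3.3}$$

The profit functions do not appear in the next statement.

**Proposition 3.1** *On $\mathcal H_0$, the derivatives $A_g$ and $B_g$ do not vanish, and*
$$A_h/A_g=-y^q,\qquad B_h/B_g=-y^{-p},\tag{3.4}$$
$$\xi_g<0<\xi_h,\qquad u<-\xi_g/\xi_h<u/z.\tag{3.5}$$
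*On any open subset where ξ is $C^2$,*
$$\partial_g^2\,\phi_1(\xi)+\partial_g\partial_h\,\phi_2(\xi)+\partial_h^2\,\phi_3(\xi)=0,\tag{3.6}$$
*where*
$$\phi_1=\frac{z}{u(1-z)},\qquad\phi_2=\frac2{1-z}+\kappa\bar\kappa\,\xi,\qquad\phi_3=\frac u{1-z}.$$

**Proof.** Put $\omega_1=x_1^p\,dA$ and $\omega_2=x_1^{-q}\,dB$. Differentiating the first two relations in (3.1) gives $dg=\omega_2-\omega_1$ and $dh=(u/z)\omega_2-u\omega_1$. Hence
$$(1-z)\,\omega_1=\frac zu\,dh-dg,\qquad(1-z)\,\omega_2=\frac zu\,dh-z\,dg,$$
which proves (3.4).

Differentiating the last two relations in (3.1) gives
$$x_1^2w''(x_1)\,d\log x_1=p\omega_1+q\omega_2=\frac{(p+q)z}{u(1-z)}\,(dh-\lambda\,dg),$$
$$x_2^2w''(x_2)\,d\log x_2=pu\,\omega_1+q\frac uz\,\omega_2=\frac{(p+q)u}{1-z}\,(\mu\,dh-dg).$$
The right-hand sides are nonzero, so the inequalities (3.2) are strict. There are thus functions $\theta_1,\theta_2>0$ with
$$(p+q)\,d\log x_1=\theta_1(\lambda\,dg-dh),\qquad(p+q)\,d\log x_2=\theta_2(\mu\,dh-dg).\tag{3.7}$$
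Subtracting, we get $\xi_g=-(\lambda\theta_1+\theta_2)$ and $\xi_h=\theta_1+\mu\theta_2$. So $-\xi_g/\xi_h$ lies between 1/μ and λ, and (3.5) follows from (3.3).

We also get $\mu\xi_g+\xi_h=(1-\lambda\mu)\theta_1$. With $E=z/(1-z)^2$, this yields
$$\kappa\bar\kappa(p+q)\,d\log x_1=E\,(\mu\xi_g+\xi_h)(dh-\lambda\,dg).$$
The form on the right is therefore closed:
$$\partial_g(E\mu\,\xi_g+E\xi_h)+\partial_h(E\lambda\mu\,\xi_g+E\lambda\,\xi_h)=0.$$
This is (3.6), because $\phi_1'=E\mu$, $\phi_2'=E+E\lambda\mu$ and $\phi_3'=E\lambda$. □

**Remark 3.1** Equation (3.6) has elementary solutions, such as $y=(h/g)^{1/p}$. This one violates (3.5). The second-order conditions (3.2) will thus be needed in addition to smooth fit.

## 4 Closed-form solutions in the two-regime case

### 4.1 General profit functions

**Theorem 4.1**

*1) Suppose that p/q is irrational. Then, for any admissible profit functions, none of y, A, B has a closed form on $\mathcal H$. In particular, there is no point of $\mathcal H$ at which both thresholds have a closed form.*

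*2) Suppose that p/q is rational. Then there are admissible profit functions for which $\mathcal H$ is nonempty and $y,x_1,x_2,A,B$ all have closed forms.*

**Economic interpretation.** By (3.7), a marginal rise in the entry cost g leaves the entry threshold unchanged if the exit refund h rises λ times as much. The corresponding rate for the exit threshold is 1/μ. Both rates depend on the profits only through y. They involve the two powers $y^p$ and $y^q$, which are the expected discount factors for crossing the band upward and downward. The obstruction comes from the presence of both powers, which no choice of profits can remove.

The proof uses two algebraic facts. Let $\overline{\mathcal M}$ be an algebraic closure of $\mathcal M$. The derivations extend uniquely to it, and its field of constants is $\mathbb C$. The first fact is proved in the Appendix.

**Lemma 4.1** *Let z be a positive nonconstant analytic germ that belongs to a tower, and let $u=z^\nu$ with ν real and irrational. Then there is an algebraically closed differential field $\mathbb K$, with $\mathbb C(g,h)\subset\mathbb K\subset\overline{\mathcal M}$, that contains $\partial_gz/z$ and $\partial_hz/z$ but does not contain both z and u.*

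The second is the Kolchin–Ostrowski theorem [15]: if nonzero elements $u,z\in\overline{\mathcal M}$ have their logarithmic derivatives in $\mathbb K$ and are algebraically dependent over $\mathbb K$, then $u^iz^{-j}\in\mathbb K$ for some integers $(i,j)\ne(0,0)$.

Suppose, in the situation of Lemma 4.1, that u is algebraic over $\mathbb K(z)$. Then z is transcendental over $\mathbb K$. Since $\mathbb K$ is algebraically closed, we obtain
$$u^i=az^j,\qquad a\in\mathbb K^*,\quad i\ge1,\quad\gcd(i,j)=1.\tag{4.1}$$

**Proof of Theorem 4.1.** 1) By Lemma 3.1 we may take the base point in $\mathcal H_0$. By (3.4), it is enough to treat y.

Suppose that y has a closed form. The exponent κ is irrational, and z is nonconstant by (3.5). Let $\mathbb K$ be given by Lemma 4.1 for z and $u=z^\kappa$. It contains all derivatives of ξ of positive order. We distinguish two cases.

• *Case: u is transcendental over $\mathbb K(z)$.* The three terms of (3.6) lie in $u^{-1}\mathbb K(z)$, $\mathbb K(z)$ and $u\mathbb K(z)$ respectively, so each one vanishes. With $R_i=\phi_i''/\phi_i'$, the first two give
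$$\xi_{gg}=-R_1(\xi)\,\xi_g^2,\qquad\xi_{gh}=-R_2(\xi)\,\xi_g\xi_h.$$
We compute $\xi_{ggh}$ from each relation and divide by $\xi_g^2\xi_h\ne0$. This gives
$$(R_1-R_2)'=R_2(R_1-R_2).$$
Hence $R_1-R_2=C\phi_2'$ for a constant C, first on an interval and then, by analyticity, on $(-\infty,0)$.

As ξ → 0 we have $R_i=O(1/|\xi|)$ and $\phi_2'\sim2/\xi^2$, so C = 0. As ξ → −∞ we have $R_1\to\bar\kappa>0$ and $R_2\to0$. This is a contradiction.

• *Case: u is algebraic over $\mathbb K(z)$.* Then (4.1) holds. The irreducible element $U^i-aZ^j$ generates the ideal of relations of (u,z) in $\mathbb K[U^{\pm1},Z^{\pm1}]$.

Expanding (3.6) and multiplying by $(1-z)^3$ gives a relation $\Pi(u,z)=0$ with $\Pi\in\mathbb K[U^{\pm1},Z]$. At Z = 1, the only surviving terms are those in which both derivatives fall on 1/(1−z). Thus
$$\Pi(U,1)=2U^{-1}\xi_g^2+4\xi_g\xi_h+2U\xi_h^2=2U^{-1}(\xi_g+U\xi_h)^2.$$
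It follows that $U^i-a$ divides $(\xi_g+U\xi_h)^2$. Since $U^i-a$ has i distinct roots, we get i = 1 and
$$-\xi_g/\xi_h=a=uz^{-j}.$$
Now (3.5) gives 0 < j < 1, which is impossible for an integer.

2) Take $f_1=0$ and $f_2=x^\gamma$, with $\gamma\in(0,1)$ a rational multiple of p, and apply Lemma 4.2 and Theorem 4.2 below. □

### 4.2 Power profit functions

From now on we assume:

**(HP)** $f_i(x)=a_ix^\gamma$ with $a_i\ge0$ and 0 < γ < 1; the constant K defined by $\hat V_2-\hat V_1=Kx^\gamma$ is positive; and 0 < h < g.

The choice $a_1=a_2=1$ is the two-threshold case of [16, Theorem 4.1]. Linear profits are covered by taking $X^{1+\epsilon}$ as the state for a small ε > 0, which leaves p/γ and q/γ unchanged. This includes the two-threshold case of [5], once the running cost is capitalized into g and h.

We set
$$\rho=\frac hg,\qquad m=p-\gamma,\qquad n=q+\gamma,\qquad c=\frac{np}{mq}>1.$$
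Here $w=Kx^\gamma-Ax^p+Bx^{-q}$. At any zero x of w′, we have
$$(p+q)A=x^{-p}\big(nKx^\gamma-qw(x)\big),\qquad(p+q)B=x^{q}\big(pw(x)-mKx^\gamma\big).\tag{4.2}$$
Comparing these expressions at $x_1$ and $x_2$ gives
$$mKx_1^\gamma(1-y^n)=p(g-hy^q),\qquad nKx_1^\gamma y^\gamma(1-y^m)=q(h-gy^p).\tag{4.3}$$
Eliminating $x_1$, we obtain the equation for the ratio (compare [16, (4.32)]):
$$\rho=y^\gamma\,\frac{c-(c-1)y^m-y^{m+n}}{1+(c-1)y^n-c\,y^{m+n}}.\tag{4.4}$$

The next lemma is in [16] when the profits or the generators coincide. We include a short verification for the general case.

**Lemma 4.2** *Under* **(HP)**, *we have $\mathcal S_1=[x_1,\infty)$ and $\mathcal S_2=(0,x_2]$ with $0<x_2<x_1<\infty$. Moreover A, B > 0 and $w''(x_1)<0<w''(x_2)$.*

**Proof.** For arbitrary $0<x_2<x_1$, define A and B by $w'(x_1)=w'(x_2)=0$. Apply Descartes' rule of signs to
$$xw'=-qBx^{-q}+\gamma Kx^\gamma-pAx^p.$$
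It shows that A, B > 0, that the two zeros are simple, and that w′ > 0 between them. By (4.2), $w(x_2)>0$.

The quotient $w(x_2)/w(x_1)$ is the right-hand side of (4.4), which tends to 0 as y → 0 and to 1 as y → 1. For fixed y, $w(x_1)$ is proportional to $x_1^\gamma$. We can therefore choose $x_1,x_2$ so that (3.1) holds.

Define candidates by (2.2), extended by $v_1=v_2-g$ above $x_1$ and by $v_2=v_1+h$ below $x_2$. They are $C^1$, they have the required growth and boundary values, and $h<v_2-v_1<g$ on $(x_2,x_1)$. It remains to check two inequalities. Write $\vartheta=x\,d/dx$.

For $x>x_1$, we have $rv_1-\mathcal L_1v_1-f_1=\frac12\sigma_1^2(\vartheta-m_1^-)G$, where
$$G=(p-\vartheta)(w-g)=mKx^\gamma+(p+q)Bx^{-q}-pg.$$
The function G is convex in log x, with $G(x_1)=0$ and $\vartheta G(x_1)=-x_1^2w''(x_1)>0$. So G and ϑG are positive for $x>x_1$.

For $x<x_2$, we have $rv_2-\mathcal L_2v_2-f_2=\frac12\sigma_2^2(m_2^+-\vartheta)H$, where
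$$H=(q+\vartheta)(h-w)=qh-nKx^\gamma+(p+q)Ax^p.$$
The function $x^{-\gamma}\vartheta H$ is increasing and is negative at $x_2$, and $H(x_2)=0$. So $H>0>\vartheta H$ for $x<x_2$.

By [16, Lemma 3.4], these piecewise classical inequalities and the $C^1$ fit make the candidates viscosity solutions of (2.1). By uniqueness, they are the value functions. □

**Theorem 4.2** *Assume* **(HP)**, *and let φ be any one of $y,x_1,x_2,A,B$, considered on $\{0<h<g\}$.*

*1) φ has a closed form if and only if p/γ and q/γ are rational.*

*2) In that case, write $(\gamma,m,n)=\tau(k,M,N)$ with positive integers k, M, N such that gcd(k,M,N) = 1. Then $\zeta=y^\tau$ is algebraic over $\mathbb C(\rho)$, of degree*
$$\Delta=k+M+N-\gcd(M,N).$$
*Its Galois group contains the alternating group $\mathfrak A_\Delta$, except when $(p,q)=(4\gamma,\gamma/2)$.*

*3) φ is solvable by quadratures if and only if (p/γ, q/γ) is one of the five pairs below. In these cases ζ is expressible by radicals in ρ.*

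| (p/γ, q/γ) | ζ | Equation for ζ |
|---|---|---|
| (2, 1) | $y^\gamma$ | $\zeta(\zeta^2+\zeta+4)=\rho\,(4\zeta^2+\zeta+1)$ |
| (3, 1) | $y^\gamma$ | $\zeta(\zeta^2+3)=\rho\,(3\zeta^2+1)$ |
| (2, 2) | $y^\gamma$ | $\zeta(\zeta^3+\zeta^2+\zeta+3)=\rho\,(3\zeta^3+\zeta^2+\zeta+1)$ |
| (4, 2) | $y^\gamma$ | $\zeta(\zeta^3+2)=\rho\,(2\zeta^3+1)$ |
| (4, 1/2) | $y^{\gamma/2}$ | $\zeta(\zeta^3+2)=\sqrt\rho\,(2\zeta^3+1)$ |

**Economic interpretation.** For a small round-trip cost g − h, the width of the band is of order $(g-h)^{1/3}$, see [6]. In the proof below, this cube-root law produces a 3-cycle in the Galois group, which is what makes the group large. In the case (3,1), the law holds exactly for all costs:
$$\frac{x_1^\gamma-x_2^\gamma}{x_1^\gamma+x_2^\gamma}=\Big(\frac{g-h}{g+h}\Big)^{1/3}.$$

**Example 4.1** Take zero drift and volatility 20% in both regimes, and linear profits.

- For r = 4%, we have (p,q) = (2,1), and Cardano's formula gives the thresholds.
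- For r = 12%, we have (p,q) = (3,2). The ratio y is algebraic of degree 5 and is not solvable by quadratures.
- For r = 8%, we have $p=q+1=(1+\sqrt{17})/2$. The ratio y has no closed form, for these or any admissible profits.

**Proof of Theorem 4.2.**

*Step 1: reduction to y.* By (4.3), y gives both thresholds. By (4.2), either threshold gives A and B. By (3.4), either A or B gives y. These passages use only field operations, derivatives and real powers, so it suffices to treat φ = y.

*Step 2: irrational exponents.* If p/q is irrational, Theorem 4.1 1) applies. Suppose that p/q is rational and p/γ is not, and that y has a closed form.

Choose β > 0 such that p/β and q/β are integers. Apply Lemma 4.1 to $z_0=y^\beta$ and $u_0=y^\gamma$. Equation (4.4) can be written as
$$u_0=\frac{\rho+(c-1)y^p-\rho c\,y^{p+q}}{c-\rho(c-1)y^q-y^{p+q}},$$
where the denominator is positive. So $u_0\in\mathbb K(z_0)$. Hence $z_0$ is transcendental over $\mathbb K$, and $u_0^i=az_0^j$ by (4.1).

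As a rational function of $z_0$, the right-hand side above equals ρ/c at 0 and ρc at infinity. The first value forces j = 0, so the function is constant. This contradicts c > 1.

*Step 3: the rational function.* Now let p/γ and q/γ be rational, and put ℓ = gcd(M,N). We have
$$N>k,\qquad \gcd(k,\ell)=1,\qquad c=\frac{N(M+k)}{M(N-k)}.$$
Equation (4.4) reads $\rho=R(\zeta)$, where
$$R=\zeta^k\,\frac{\mathcal N}{\mathcal D},\qquad\mathcal N=c-(c-1)\zeta^M-\zeta^{M+N},\qquad\mathcal D=-\zeta^{M+N}\mathcal N(1/\zeta).$$
Thus ζ is algebraic over $\mathbb C(\rho)$, which completes the proof of 1). Its Galois group is the monodromy group of R.

We have $R(1/\zeta)=1/R(\zeta)$, so |R| = 1 on the unit circle. By the triangle inequality, the zeros of $\mathcal N$ in the closed unit disc are the ℓ-th roots of unity, and they are simple. They are therefore the only common zeros of $\mathcal N$ and $\mathcal D$. Hence deg R = Δ, and 0 is the only zero of R in the closed unit disc.

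Using $c-1=k(M+N)/(M(N-k))$, a comparison of coefficients gives
$$R'=\frac{kc}{MN}\,\frac{\zeta^{k-1}\,T\,T^*}{\mathcal D^2},\tag{4.5}$$
where
$$T=N-(M+N)\zeta^M+M\zeta^{M+N},\qquad T^*=\zeta^{M+N}T(1/\zeta).$$
Both T and T* are positive on (0,1), and both have a zero of order exactly two at each ℓ-th root of unity ω. So R has local degree 3 at ω. The values $R(\omega)=\omega^k$ are distinct.

*Step 4: the other critical points.* Let ζ be a zero of TT* with $\zeta^\ell\ne1$. We claim that
$$\text{either }\ |\zeta|<1<|R(\zeta)|\le\infty,\qquad\text{or }\ |R(\zeta)|<1<|\zeta|.\tag{4.6}$$
By the symmetry ζ → 1/ζ, we may assume T(ζ) = 0. This means that
$$\zeta^{-M}=1+Mt,\qquad\zeta^N=1-Nt$$
for some complex t ≠ 0. Substitution gives $\zeta^{-M}\mathcal N=(cM+N)t$ and $\zeta^{-M}\mathcal D=(cM+N)t(1-kt)$. Therefore
$$R(\zeta)=\frac{\zeta^k}{1-kt}.$$

The real quadratic $s\mapsto|1-st|^2$ interpolates $s\mapsto|\zeta|^{2s}$ at s = −M, 0, N. It is not constant, so |ζ| ≠ 1. By the interpolation error formula, for some real $s_0$,
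$$|\zeta|^{2k}-|1-kt|^2=\tfrac16(2\log|\zeta|)^3\,|\zeta|^{2s_0}\,(k+M)\,k\,(k-N).$$
Since k < N, this has the sign of −log|ζ|, which proves (4.6).

Consequently, a fibre of R over a point of the unit circle contains at most one critical point, and that point has local degree 3. In particular, the monodromy around ρ = 1 is a 3-cycle.

*Step 5: the set Λ = {|R| = 1} is connected.* Let $V=\{|\zeta|<1,\ |R|<1\}$. Since Λ contains the unit circle, V is a union of components of {|R| < 1}. Each such component contains a zero of R, so V is a single component.

By (4.6), V∖{0} is a finite unramified covering of the punctured unit disc. Thus V is simply connected, and ∂V is connected. Every point of Λ in the open unit disc lies on ∂V, because R is an open map. Also 1 ∈ ∂V, because R increases from 0 to 1 on [0,1].

Hence Λ is the union of the unit circle, ∂V and the image of ∂V under ζ → 1/ζ. These three connected sets all contain 1.

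*Step 6: decompositions of R.* Suppose that $R=F_1\circ F_2$ with rational functions of degree at least 2.

Suppose first that $F_1$ has a critical point η with $|F_1(\eta)|=1$. All points of $F_2^{-1}(\eta)$ are then critical for R and lie in one fibre. By Step 4 there is only one such point, and 3 is the product of deg $F_2$ and the local degree of $F_1$ at η. This is impossible.

Therefore $\{|F_1|=1\}=F_2(\Lambda)$ is a compact connected one-dimensional manifold, that is, a Jordan curve. So $\{|F_1|<1\}$ is connected, and $F_2$ maps V onto it. Since R has only one zero in V, the function $F_1$ has only one zero. By symmetry it has only one pole. Hence $F_1$ is a power of a Möbius transformation, and every zero of R is multiple.

Write M = ℓM′, N = ℓN′ and $Z=\zeta^\ell$, so that
$$\mathcal N=c-(c-1)Z^{M'}-Z^{M'+N'}.$$
A nonzero root of a trinomial has multiplicity at most two. At a double root, the values of $Z^{M'}$ and $Z^{M'+N'}$ are determined by two linear equations. Since gcd(M′,N′) = 1, there is at most one double root, and it is real. All M′ + N′ − 1 roots other than 1 must be multiple, so M′ + N′ = 3.

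If M′ = 1, the derivative of $\mathcal N$ in Z is negative on $\mathbb R$, so there is no double root. If M′ = 2, then $\mathcal N=(1-Z)(Z^2+cZ+c)$, which forces c = 4. This is equivalent to 3k = 2ℓ. Hence (k,M,N) = (2,6,3), that is, $(p,q)=(4\gamma,\gamma/2)$. In this case
$$R=\Big(\frac{\zeta(\zeta^3+2)}{2\zeta^3+1}\Big)^2,$$
which is the last line of the table.

In every other case R is indecomposable. By Lüroth's theorem its monodromy group is then primitive. A primitive group containing a 3-cycle contains the alternating group, by Jordan's theorem [8, Theorem 3.3A]. This proves 2).

*Step 7: quadratures.* Since $\Delta\ge k+N\ge2k+1$, we have Δ ≤ 4 exactly when k = 1 and (M,N) is (1,2), (2,2), (1,3) or (3,3). These are the first four lines of the table. All five equations have degree at most four in ζ, so they are solvable by radicals.

In the remaining cases Δ ≥ 5, and the Galois group over $\mathbb C(g,h)=\mathbb C(\rho)(g)$ contains $\mathfrak A_\Delta$. Consider a quadrature step adjoining t. If t is transcendental, the group is unchanged. If t is algebraic, its conjugates differ from it by additive constants or by constant factors, so the step is an abelian Galois extension. The new group then contains the commutator subgroup of the old one, and hence still contains $\mathfrak A_\Delta$.

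The minimal polynomial of ζ thus stays irreducible along any tower of quadratures, and ζ belongs to no such tower. □

**Remark 4.1** For rational p/q and profits other than powers, we do not determine which problems are solvable by quadratures.

### 4.3 A series solution for power profit functions

We now give an infinite formula that is valid for all exponents. Put
$$P=\frac p\gamma,\qquad Q=1+\frac q\gamma,\qquad\text{so that }\ c=\frac{PQ}{(P-1)(Q-1)}.$$
Define
$$\mathcal F_{P,Q}(\varepsilon,\varepsilon')=1+\sum_{i\ge1}\sum_{j\ge0}\frac{\varphi_{ij}\,\psi_{ij}}{i}\,\varepsilon^i\,\varepsilon'^{\,j},$$
where
$$\varphi_{ij}=\sum_{l=0}^i\binom il\Big(\frac{-1}c\Big)^l\,\frac{(P-1)i+l}{(P-1)i+Qj+l}\binom{(P-1)i+Qj+l}{j},$$
$$\psi_{ij}=\sum_{l=0}^j\binom jl\Big(\frac{-1}c\Big)^l\binom{Pi+(Q-1)j+l}{i-1}.$$

**Theorem 4.3** *Assume* **(HP)**, *and let $\varepsilon=(\rho/c)^{P-1}$ and $\varepsilon'=c\,(\rho/c)^Q$. Then, for all 0 < h < g,*
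$$x_2^\gamma=\frac{qh}{(q+\gamma)K}\;\mathcal F_{P,Q}(\varepsilon,\varepsilon'),\qquad x_1^\gamma=\frac{pg}{(p-\gamma)K}\;\frac1{\mathcal F_{Q,P}(\varepsilon',\varepsilon)}.$$
*Both series converge and have positive coefficients. For any L > 0, the terms in which ρ has exponent at least L sum to at most $\rho^L/(P-1)$ in the first series and $\rho^L/(Q-1)$ in the second.*

**Economic interpretation.** The prefactors give the thresholds of a firm that may switch only once. Each further term lowers the entry threshold or raises the exit threshold. Any truncation therefore gives a band that contains the optimal one.

**Proof of Theorem 4.3.** Set
$$\alpha=\frac{nKx_2^\gamma}{qh},\qquad\eta=\frac{pg}{mKx_1^\gamma},\qquad s=(\alpha-1)\alpha^{-P},\qquad t=(\eta-1)\eta^{-Q}.$$
Then $y^\gamma=\rho\alpha\eta/c$. At both thresholds, $pq\,w-x^2w''=mnKx^\gamma$. Together with (4.2) and the signs in Lemma 4.2, this gives
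$$1<\alpha<\frac P{P-1},\qquad1<\eta<\frac Q{Q-1}.\tag{4.7}$$

Let $\mathcal B_P$ be the generalized binomial series, defined by $\mathcal B_P(s)=1+s\,\mathcal B_P(s)^P$. By [11, Section 5.4], its powers have coefficients
$$[s^j]\,\mathcal B_P^\nu=\frac\nu{Pj+\nu}\binom{Pj+\nu}j,\tag{4.8}$$
which are positive for ν > 0. The radius of convergence is $(P-1)^{P-1}/P^P$, and $\mathcal B_P$ inverts $\alpha\mapsto(\alpha-1)\alpha^{-P}$ on $[1,P/(P-1))$. So (4.7) gives $\alpha=\mathcal B_P(s)$ and $\eta=\mathcal B_Q(t)$.

Equating the two expressions for A in (4.2), and then those for B, we get
$$s=\varepsilon\,\Phi(t),\qquad t=\varepsilon'\,\Psi(s),$$
where
$$\Phi=\mathcal B_Q^{P-1}(1-\mathcal B_Q/c),\qquad\Psi=\mathcal B_P^{Q-1}(1-\mathcal B_P/c).$$
We have $\Phi(0)=\Psi(0)=1-1/c>0$, and differentiation gives
$$\Phi'=\frac{P-1}Q\,\mathcal B_Q^{P+Q-1},\qquad\Psi'=\frac{Q-1}P\,\mathcal B_P^{P+Q-1}.$$
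Hence Φ and Ψ have positive coefficients.

The map $\Theta=\varepsilon\,\Phi(\varepsilon'\Psi(\cdot))$ is increasing and convex on [0,s], and it fixes s. Moreover
$$\Theta'(s)=\frac{\varepsilon\varepsilon'}c(\alpha\eta)^{P+Q-1}=y^{p+q}<1.$$
So Θ is a contraction of [0,s], and its iterates starting from 0 increase to s.

As power series in (ε,ε′), these iterates have nonnegative coefficients, which increase to those of the formal solution of s = Θ(s). By monotone convergence, the formal series for s and for $\mathcal B_P(s)$ converge to s and α.

The Lagrange inversion formula in the variable ε gives
$$[\varepsilon^i\varepsilon'^{\,j}]\,\mathcal B_P(s)=\frac1i\,\big([t^j]\,\Phi^i\big)\,\big([s^{i-1}]\,\mathcal B_P'\Psi^j\big)>0.$$
By (4.8), $[s^{i-1}]\,\mathcal B_P'\mathcal B_P^\nu=\binom{Pi+\nu}{i-1}$. Expanding $\Phi^i$ and $\Psi^j$ by the binomial theorem identifies the two factors with $\varphi_{ij}$ and $\psi_{ij}$. Thus $\alpha=\mathcal F_{P,Q}(\varepsilon,\varepsilon')$, and by symmetry $\eta=\mathcal F_{Q,P}(\varepsilon',\varepsilon)$.

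Finally, each term of α − 1 is a positive constant times a power of ρ. Letting ρ ↑ 1 in (4.7) shows that these constants sum to at most 1/(P−1). This gives the first error bound, and the second follows in the same way. □

## Appendix: proof of Lemma 4.1

We use differential forms as in [20] and [2], together with Picard–Vessiot theory.

*Step 1: residues.* Let $\mathbb K\supset\mathbb C$ be algebraically closed, and let $\mathbb E$ be a finitely generated extension of $\mathbb K$. For $a,a'\in\mathbb E^*$, consider the Kähler differential over $\mathbb K$
$$\omega(a,a')=\frac{da}a-\nu\,\frac{da'}{a'}.$$
Along a prime divisor of a normal model of $\mathbb E$, it has at most a simple pole, with residue ord a − ν ord a′. Since ν is irrational, both orders are zero whenever the form is regular along the divisor. Taking a projective model, we obtain
$$\omega(a,a')=0\ \Longrightarrow\ a,a'\in\mathbb K.\tag{A.1}$$

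*Step 2: choice of the field.* After one more step of type (b), the tower contains both z and u. Let j be the least index such that both are algebraic over $\mathbb K_j$.

If j = 0, then dg and dh form a basis of the differentials of $\mathbb C(g,h,u,z)$ over $\mathbb C$. The relations $\partial u/u=\nu\,\partial z/z$ then give ω(u,z) = 0. By (A.1), z is constant, which is excluded.

So j ≥ 1. Let $\mathbb K$ be the algebraic closure of $\mathbb K_{j-1}$ in $\overline{\mathcal M}$. It does not contain both u and z. Let $\mathbb L=\mathbb K\mathbb K_j$, and let $\mathbb E$ be a finite Galois extension of $\mathbb L$ containing u and z. Then $\mathbb L\ne\mathbb K$, so step j is not of type (a). By (A.1), the form ω = ω(u,z) over $\mathbb K$ is nonzero.

Let δ be a $\mathbb K$-derivation of $\mathbb L$ that commutes with $\partial_g$ and $\partial_h$. Its unique extension to $\mathbb E$ also commutes with them. Hence
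$$\partial\big(\omega(\delta)\big)=\delta\Big(\frac{\partial u}u-\nu\frac{\partial z}z\Big)=0,\qquad\text{so that }\ \omega(\delta)\in\mathbb C.\tag{A.2}$$

*Step 3: step j is not of type (c).* Otherwise $\mathbb L=\mathbb K(t)$ with t transcendental, and $\partial t=\frac{\partial a}{a}\frac t{1+t}$, where $a=te^t\in\mathbb K$. The derivation $\delta=\frac t{1+t}\frac d{dt}$ then commutes with ∂. By (A.2), $\omega=C(1+1/t)\,dt$ with a constant C ≠ 0. This form has a pole of order at least two above t = ∞, which contradicts Step 1.

*Step 4: steps of type (b).* Now $\mathbb L/\mathbb K$ is a Picard–Vessiot extension. Since $\mathbb K$ is algebraically closed, its differential Galois group G is a connected linear algebraic group over $\mathbb C$. We use the following standard facts, see [21, Theorems 1.27 and 1.28], and [21, Appendix D] or [14] for several derivations.

- The field $\mathbb L$ is the function field of $G_{\mathbb K}$, on which $G(\mathbb C)$ acts by translations.
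- This action commutes with ∂, and its fixed field is $\mathbb K$.
- The Lie algebra of G acts by invariant vector fields that commute with ∂.

The invariant vector fields trivialize the tangent bundle of $G_{\mathbb K}$. By (A.2), ω is therefore the pullback of a regular one-form on $G_{\mathbb K}$.

In particular, ω is fixed by every $\tau\in\mathrm{Gal}(\mathbb E/\mathbb L)$. So $\omega(\tau u/u,\tau z/z)=0$, and both quotients lie in $\mathbb K$ by (A.1). With $N=[\mathbb E:\mathbb L]$, the norms $u_1,z_1\in\mathbb L$ of u and z thus satisfy
$$u_1\in\mathbb K^*u^N,\qquad z_1\in\mathbb K^*z^N.$$
The form $\omega(u_1,z_1)=N\omega$ is regular on $G_{\mathbb K}$. By Step 1, $z_1$ has neither zeros nor poles there.

By Rosenlicht's theorem [19], a regular nowhere vanishing function on a connected algebraic group is a scalar multiple of a character. The characters of $G_{\mathbb K}$ are defined over $\mathbb C$. So each element of $G(\mathbb C)$ multiplies $z_1$ by a complex constant, and hence fixes $\partial z_1/z_1$. It follows that $\partial z_1/z_1\in\mathbb K$, and therefore $\partial z/z\in\mathbb K$. □
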